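# A SHORT PROOF THAT BROTHER-CONNECTED TREES CAN BE FACTORED WITHOUT FILL-IN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brother-connected trees (BCTs) were introduced by Frangioni and Gentile as supports of preconditioners for the KKT systems of min cost flow problems. Their main theorem states that the representation of a BCT as a family of nested trees yields an ordering for which the preconditioner has a Cholesky factor with no fill-in. We replace their double induction by one identity between the father functions of the trees. It shows that, given the representation, the nodes can be ordered in linear time with sons before fathers, and that every such ordering avoids fill-in. The proof is self-contained and applies to any depth and to every symmetric positive semidefinite matrix supported on the BCT, singular or not.

**Key words.** min cost flow problems, preconditioners, brother-connected trees, Cholesky factorization, triangulated graphs

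**AMS subject classifications.** 65F50, 05C50, 90C51

## 1. Introduction.

Let $G=(N,A)$ be a directed graph with $n$ nodes and node-arc incidence matrix $E$. An interior point method for the min cost flow (MCF) problem

$$\min\{cx : Ex=b,\ 0\le x\le u\} \tag{1.1}$$

spends most of its time on linear systems with matrix $M=E\Theta E^T$, where $\Theta$ is diagonal with positive diagonal entries. These systems are commonly solved by conjugate gradients, with a preconditioner

$$M_S=E_S\Theta_SE_S^T \tag{1.2}$$

obtained by keeping only the arcs of a spanning subgraph $S=(N,A_S)$. It is desirable that $M_S$ can be factored without *fill-in*, that is, without creating nonzeros at pairs of nodes that are not adjacent in $S$.

Resende and Veiga [6] took $S$ to be a spanning tree, for which it suffices to eliminate each node before its father. Frangioni and Gentile [1] introduced the larger class of *brother-connected trees* (BCTs). They proved that the representation of a BCT as a family of nested trees gives an ordering with no fill-in [1, Theorem 2.3]. Their proof is an induction on the depth, which contains a second induction on the number of nonterminal nodes. It uses a lemma on adding a node adjacent to all others, and it glues two factorizations at a common node by exploiting the singularity of one of the matrices. Positive definite matrices then need a further argument [1, Proposition 2.4].

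It is also observed in [1], by induction on the depth, that BCTs are triangulated. An ordering can therefore be obtained from the general theory of triangulated graphs [7] and the search algorithm of Tarjan and Yannakakis [8]. That route relies on the correctness of a general-purpose algorithm, and it does not read the ordering from the representation. We know of no other published proof.

Our aim is to show that the rule used for trees works unchanged for BCTs. A node may now have several fathers, and it is eliminated before all of them. A single identity, (2.1) below, shows both that this is possible and that it creates no fill-in. We need no induction on the structure of the BCT, no gluing of factorizations, and no theorem on triangulated graphs.

Several ingredients are borrowed. The father functions come from [1], where the sons-first rule is spelled out for depth 2. Identity (2.1) is implicit in the innermost loop of the factorization routine in [1, Figure 1], although it is neither stated nor used in the proof there. The effect of one elimination step on the nonzero pattern is classical [5, 7, 9], and so is the topological sorting procedure [3]. What we contribute is the derivation of the whole theorem from (2.1).

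Section 2 recalls the definitions and contains the complete proof. Section 3 derives two algorithmic consequences, and section 4 concludes.

## 2. Preconditioners supported on brother-connected trees.

The directions that the arcs have in $G$ play no role from now on. A matrix $H$ indexed by nodes is *supported on* $S$ if $H_{vw}=0$ whenever $v$ and $w$ are distinct and not adjacent in $S$. An ordering of the nodes is *good* for a symmetric matrix $H$ supported on $S$ if, with rows and columns in that order,

$$H=LDL^T,$$

where $L$ is unit lower triangular and supported on $S$, and $D$ is diagonal and nonnegative. The matrix $M_S$ is symmetric, positive semidefinite, and supported on $S$.

### 2.1. Levels and fathers.

All trees are rooted, and *brothers* are sons of the same node. The following is the definition of [1], with one-node components left implicit.

DEFINITION 2.1. *A graph $S$ is a* BCT *if it has a spanning tree $T$ such that, after the arcs of $T$ are deleted, each connected component with more than one node consists of brothers in $T$ and is itself a BCT.*

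The trees used in this recursion form the *representation* $\mathcal T$ of $S$. The tree $T$ has *level* 1, the spanning trees chosen in the components have level 2, and so on. The largest level $h$ is the *depth*. By construction, each arc of $S$ lies in exactly one tree, trees of the same level are node-disjoint, and the nodes of a tree of level $k+1$ are brothers in a tree of level $k$.

Let $p_k(v)$ be the father of $v$ in the tree of level $k$ that contains $v$. It is undefined if there is no such tree or if $v$ is its root. When $w=p_k(v)$ we call $w$ a *father* of $v$ and $v$ a *son* of $w$, and we write $v\to w$, an arc of level $k$. Thus the neighbors of a node in $S$ are exactly its sons and its fathers.

LEMMA 2.2. *If $p_j(v)$ is defined and $1\le i<j$, then both sides of the following identity are defined, and*

$$p_i(p_j(v))=p_i(v). \tag{2.1}$$

*Proof.* The nodes $v$ and $p_j(v)$ lie in a common tree of level $j$. Since the trees are nested, they lie in a common tree of level $i+1$. Hence they are brothers at level $i$. □

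### 2.2. The ordering.

Call an ordering of the nodes *sons-first* if every node precedes all of its fathers.

THEOREM 2.3. *Let $S=(N,A_S)$ be a BCT, given with its representation $\mathcal T$ as lists of son-father pairs.*

(a) *A sons-first ordering exists and can be computed from $\mathcal T$ in time $O(n+|A_S|)$.*

(b) *Every sons-first ordering is good for every symmetric positive semidefinite matrix supported on $S$, and in particular for $M_S$.*

*Proof.* (a) Suppose that the relation $\to$ has a directed cycle, and take a shortest one. Its arcs do not all have the same level, because each level is a rooted forest. So the level drops somewhere along the cycle: there are consecutive arcs $v\to w\to y$ with $w=p_j(v)$, $y=p_i(w)$, and $i<j$. By (2.1), $y=p_i(v)$. Skipping $w$ therefore gives a shorter cycle, a contradiction.

Since there is no directed cycle, we can repeatedly remove a node that has no remaining son until no node is left. The order of removal is sons-first. If we keep a count of the remaining sons of each node and a list of the nodes whose count is zero, each node and arc is handled a constant number of times.

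(b) Any two fathers $p_i(v)$ and $p_j(v)$ of a node $v$, with $i<j$, are adjacent: by (2.1), the first is a father of the second.

Now eliminate the nodes in a sons-first order. We check that each step leaves a positive semidefinite matrix supported on $S$. Let $v$ be the first remaining node, and write the current matrix as

$$\begin{bmatrix}\alpha&z^T\\ z&C\end{bmatrix}
=\begin{bmatrix}1&0\\ \ell&I\end{bmatrix}
\begin{bmatrix}\alpha&0\\ 0&C-\alpha\ell\ell^T\end{bmatrix}
\begin{bmatrix}1&\ell^T\\ 0&I\end{bmatrix}. \tag{2.2}$$

Here $\ell=z/\alpha$ if $\alpha>0$. If $\alpha=0$, then $z=0$ because the $2\times2$ principal minors are nonnegative, and we take $\ell=0$.

The next matrix is $C-\alpha\ell\ell^T$, which is positive semidefinite by the congruence (2.2). The sons of $v$ have already been eliminated, so $\ell$ can be nonzero only at fathers of $v$. These are pairwise adjacent, so $C-\alpha\ell\ell^T$ is again supported on $S$.

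The successive pivots $\alpha\ge0$ form the diagonal of $D$, and the vectors $\ell$ form the columns of $L$ below the diagonal. Hence $L$ is supported on $S$. □

For $M_S$, this is Theorem 2.3 of [1]. The ordering constructed there is sons-first, since at every level it places the sons of a node before that node. Part (b) therefore also contains Proposition 2.4 of [1], on positive definite matrices.

Part (b) applies as well to the variants in [1, section 4], which add parallel arcs or the term $\rho\operatorname{diag}(M-M_S)$, provided that $\rho\ge0$. Both operations preserve the support and positive semidefiniteness.

*Example* 2.4. The following father functions represent a BCT of depth 3.

| $v$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $p_1(v)$ | 4 | 6 | 6 | 6 | 6 | – |
| $p_2(v)$ | – | 3 | 5 | 5 | – | – |
| $p_3(v)$ | – | – | 4 | – | – | – |

The ordering $1,\dots,6$ is sons-first. Eliminating node 3 changes only entries indexed by its fathers 4, 5, and 6. These form a triangle, since $p_2(4)=5$ and $p_1(4)=p_1(5)=6$.

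## 3. Computing the factor and the ordering.

The proof of Theorem 2.3 is complete, and this section only draws consequences from it.

First, (2.2) recovers the $O(nh^2)$ factorization bound of [1]. Store the off-diagonal entry of the arc $v\to p_k(v)$ in position $(v,k)$ of an $n\times h$ array. A node has at most $h$ fathers, so its elimination updates $O(h^2)$ entries. By (2.1), the entry joining $p_j(v)$ and $p_i(v)$, for $i<j$, is in position $(p_j(v),i)$. Each update thus takes constant time.

Second, the ordering can be found by visiting a single ordinary tree. Let $r$ be the root of the tree of level 1; it is the only node with no father. For $v\ne r$, let $f(v)=p_j(v)$, where $j$ is the largest level at which $v$ has a father.

PROPOSITION 3.1. *The function $f$ is the father function of a spanning tree of $S$ rooted at $r$. An ordering is sons-first if and only if every $v\ne r$ precedes $f(v)$.*

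*Proof.* Since $\to$ has no directed cycle, iterating $f$ from any node leads to $r$. This proves the first claim.

The condition in the second claim is clearly necessary. Suppose that it holds but the ordering is not sons-first. Let $v$ be the last node that comes after one of its fathers, say $w=p_i(v)$. Then $w\ne f(v)$, so $f(v)=p_j(v)$ with $j>i$. By (2.1), $w$ is also a father of $f(v)$. But $f(v)$ comes after $v$, and hence after $w$, contradicting the choice of $v$. □

Once $f$ is stored, a reversed breadth-first visit of this tree gives a good ordering in time $O(n)$, whatever the depth. In the language of sparse factorization, $f$ describes the elimination tree [4] of the pattern $S$ under any sons-first ordering.

## 4. Conclusion.

The absence of fill-in for BCT preconditioners follows from one fact: nodes joined at some level have the same father at every earlier level. This lets us shorten any directed cycle, so a sons-first ordering exists. It also makes the fathers of each node pairwise adjacent, so every such ordering is good.

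The argument takes the representation as given. Finding a BCT of large weight in a given graph is a separate problem, for which heuristics are developed in [1, 2].
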